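\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\hp}{H_{\text{p}}}
\newcommand{\id}{\mathit{id}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A counting proof for tests with random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A permutation test keeps its level when the full group is replaced
by the identity and a random sample of permutations. Hemerik and Goeman proved
this for any finite group, for sampling with and without replacement. The
shortest proof known to us multiplies the sample by an extra random
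transformation, finds the joint distribution of the products, deduces that the
test statistics are exchangeable and then applies a lemma on ranks. We give a
proof that needs none of these intermediate results. The identity is treated
as an ordinary draw that happened to equal the identity, and the theorem
follows by adding up the probabilities of equally likely events. The same sum
shows that the randomized test is exact, and it applies to a sampling scheme
under which the statistics are not exchangeable.
\end{abstract}

\section{Introduction}

A permutation test compares an observed statistic with the values it takes on
transformed copies of the data. If all transformations in a finite group are
used, its validity follows from a single sum over the group
\citep{hoeffding1952}. Most groups of interest are too large to enumerate, so
one samples from them, an approach studied by \citet{dwass1957}. The identity
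should then be added to the sample. \citet{phipson2010} explain how harmful
its omission can be.

\citet[Theorem 2]{hemerik2018b} show that the test with the identity added has
level at most $\alpha$. Their result allows any finite group, arbitrary ties
and sampling with or without replacement, and it assumes invariance only of
the test statistics. They give two proofs, one of which is from
\citet{hemerik2018a}. Later treatments use exchangeability
\citep{ramdas2023,ritzwoller2025}. The argument in Remark 2.1 of
\citet{ritzwoller2025} is the shortest that we know, and it is the earlier
work closest to ours.

Here we prove the theorem in the same generality by a single sum, as for the
full group. Existing proofs start from a sample that contains the identity and
have to restore the symmetry that this has broken. We start from a sample in
which every draw is random. Whenever one of its draws equals the identity, we
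are looking at the test that we wish to study.

Two ideas are borrowed. Summing over the group is due to
\citet{hoeffding1952}. Conditioning an invariant random configuration on
having a point at the origin is the idea behind Palm distributions, and our
computation is a finite analogue of the refined Campbell formula
\citep[Chapter 9]{last2017}. No result from these or any other sources is
assumed in the proofs.

Section \ref{secfixed} fixes the notation and recalls the count for the full
group. Section \ref{secexisting} describes the existing proofs for random
transformations, and section \ref{secmain} contains the new one. Exact tests
and \emph{p}-values are treated in section \ref{secp}, and another sampling
scheme in section \ref{secapp}.

\section{Fixed transformations} \label{secfixed}

The data $X$ are a random element of a measurable space $\mathcal{X}$, and
$T:\mathcal{X}\to\mathbb{R}$ is a measurable test statistic. Throughout, $G$
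is a group of $N<\infty$ measurable transformations of $\mathcal{X}$, with
identity $\id$, and $\alpha\in[0,1)$. We use the null hypothesis of
\citet{hemerik2018b}.

\begin{definition}
We write $\hp$ for a null hypothesis under which, for every $a\in G$,
\begin{equation} \label{inv}
\big(T(gaX)\big)_{g\in G}\;\eqd\;\big(T(gX)\big)_{g\in G}.
\end{equation}
\end{definition}

This is weaker than requiring $aX\eqd X$ for all $a\in G$. For a list
$S=(s_1,\dots,s_w)$ of elements of $G$, let $c(x,S)$ be the $k$-th smallest of
$T(s_1x),\dots,T(s_wx)$, where $k=\lceil(1-\alpha)w\rceil$. This critical
value does not depend on the order of $S$. With or without ties,
\begin{equation} \label{count}
\#\big\{j: T(s_jx)>c(x,S)\big\}\leq w-k\leq\alpha w.
\end{equation}

The following classical result is not needed later. We include it because its
proof is the model for ours.

\begin{theorem} \label{basic}
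If $\hp$ holds, the event $T(X)>c(X,G)$ has probability at most $\alpha$.
\end{theorem}

\begin{proof}
Since $Ga=G$, we have $c(aX,G)=c(X,G)$. By \eqref{inv}, the $N$ events
$\{T(aX)>c(X,G)\}$, $a\in G$, are therefore equally likely. By \eqref{count},
their probabilities add up to at most $\alpha N$.
\end{proof}

\section{Random transformations}

We now replace the group by a sample from it.

\begin{definition} \label{defsample}
Let $G'=(g_1,\dots,g_w)$ be independent of $X$, with $g_1=\id$. The entries
$g_2,\dots,g_w$ are uniform draws, either with replacement from $G$ or without
replacement from $G\setminus\{\id\}$. The second scheme requires $w\leq N$.
\end{definition}

\subsection{Existing proofs} \label{secexisting}

The first proof of \citet{hemerik2018b} multiplies $G'$ by the inverse of one
of its own entries. It rests on the fact that $G'g_j^{-1}$ is distributed as
$G'$, up to order. Their second proof finds the conditional distribution of
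the data given their orbit and then invokes the validity of Monte Carlo tests.

\citet{ritzwoller2025} take an independent $h$, uniform on $G$, and combine
three statements.
\begin{enumerate}
\item[(a)] The vectors $\big(T(g_jX)\big)_{j\leq w}$ and
$\big(T(g_jhX)\big)_{j\leq w}$ have the same distribution.
\item[(b)] The products $h,g_2h,\dots,g_wh$ form a uniform sample from $G$,
with or without replacement according to the scheme. Hence the second vector
in (a) is exchangeable, and so is the first.
\item[(c)] The first entry of an exchangeable vector of length $w$ exceeds the
$k$-th smallest entry with probability at most $(w-k)/w$.
\end{enumerate}
They assume $aX\eqd X$, but their argument also works under $\hp$.
\citet{ramdas2023} argue similarly, with a statement about quotients of random
permutations in the role of (b). In each of these proofs one has to work out
what happens to the sample when it is combined with a further random element.

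\subsection{Random permutation tests} \label{secmain}

The next statement is Theorem 2 of \citet{hemerik2018b}.

\begin{theorem} \label{main}
For either scheme in definition \ref{defsample}, the test that rejects when
$T(X)>c(X,G')$ has rejection probability $\rho\leq\alpha$ under $\hp$.
\end{theorem}

\begin{proof}
Independently of $X$, let $S=(s_1,\dots,s_w)$ be $w$ uniform draws from $G$,
with or without replacement as in the test. For every $j\leq w$ and $a\in G$,
\begin{align*}
&\PP\big\{s_j=a,\ T(aX)>c(X,S)\big\}\\
&\quad=\PP\big\{s_j=\id,\ T(aX)>c(aX,S)\big\}
   &&\text{(replace $S$ by $Sa\eqd S$)}\\
&\quad=\PP\big\{s_j=\id,\ T(X)>c(X,S)\big\}
   &&\text{(by \eqref{inv} and independence)}\\
&\quad=\rho/N,
\end{align*}
because $s_j=\id$ has probability $1/N$, and given this event the other draws
are distributed as $g_2,\dots,g_w$. Summing over the $wN$ pairs $(j,a)$ and
using \eqref{count} gives
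\[
w\rho=\EE\,\#\big\{j: T(s_jX)>c(X,S)\big\}\leq\alpha w. \qedhere
\]
\end{proof}

Each of the three equalities applies one assumption of the theorem. The first
uses the group structure: $g\mapsto ga$ is a fixed relabelling of $G$, so
$Sa=(s_1a,\dots,s_wa)$ is again a uniform sample. The second is the null
hypothesis, and the third is the definition of $G'$. In theorem \ref{basic}
there were $N$ equally likely events, of which at most $\alpha N$ occur
together. Now there are $wN$, of which at most $\alpha w$ occur together.

Compared with section \ref{secexisting}, nothing is multiplied by a random
group element, so there is no joint distribution of products to determine.
There is no exchangeability of the statistics to establish or transfer, no
lemma on ranks, and no conditioning on the orbit. The symmetry among the draws
enters only in that the third equality holds for every $j$.

The proof by (a)--(c) is already short, so the saving in length is modest, and
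the same elementary facts underlie both arguments. To verify (a) and (b) one
conditions on $h=a$ and uses the facts behind our three equalities. To verify
(c) one permutes coordinates and uses \eqref{count}. The simplification is
that these facts give the theorem directly, so that $h$ and the three
intermediate statements can be dropped.

\subsection{Exact tests and \emph{p}-values} \label{secp}

Let $p=w^{-1}\#\{j:T(g_jX)\geq T(X)\}$. Since $w-k=\lfloor\alpha w\rfloor$, we
have $p\leq\alpha$ precisely when at least $k$ of the statistics lie strictly
below $T(X)$, that is, when $T(X)>c(X,G')$. Theorem \ref{main} thus says that
$\PP(p\leq\alpha)\leq\alpha$ under $\hp$.

The only inequality in the proof is \eqref{count}. Randomizing at the
boundary, as in \citet{hoeffding1952}, turns it into an equality. Let
$M^+(x,S)$ and $M^0(x,S)$ be the numbers of indices $j$ for which $T(s_jx)$ is
greater than and equal to $c(x,S)$, respectively. Put
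\[
\gamma(x,S)=\frac{\alpha w-M^+(x,S)}{M^0(x,S)}.
\]
This lies in $[0,1]$, since $M^+\leq\alpha w<w-k+1\leq M^++M^0$. We recover
Proposition 3 of \citet{hemerik2018b}.

\begin{proposition} \label{exact}
Modify the test of theorem \ref{main} so that it also rejects, with
probability $\gamma(X,G')$, when $T(X)=c(X,G')$. Its rejection probability
$\rho$ under $\hp$ then equals $\alpha$.
\end{proposition}

\begin{proof}
Let $\phi(t,x,S)$ be $1$, $\gamma(x,S)$ or $0$ according as $t$ is greater
than, equal to or less than $c(x,S)$. Like $c$, it depends on $(x,S)$ only
through the unordered list of values $T(s_jx)$. The three steps in the proof
of theorem \ref{main} therefore give
\begin{align*}
\EE\big[\mathbf{1}_{\{s_j=a\}}\,\phi(T(aX),X,S)\big]
&=\EE\big[\mathbf{1}_{\{s_j=\id\}}\,\phi(T(aX),aX,S)\big]\\
&=\EE\big[\mathbf{1}_{\{s_j=\id\}}\,\phi(T(X),X,S)\big]=\rho/N.
\end{align*}
Summing over $(j,a)$ yields $w\rho=\EE(M^++\gamma M^0)=\alpha w$.
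\end{proof}

\section{Applications} \label{secapp}

The proofs use only two properties of $S$, apart from its independence of $X$.
The first is that $Sa\eqd S$ for all $a\in G$, which makes every entry uniform
on $G$. The second is that, given $s_j=\id$, the list $S$ is distributed as
$G'$ up to order. These properties can be checked for other sampling schemes,
such as drawing whole cosets.

\begin{proposition} \label{cosets}
Let $K$ be a subgroup of $G$. Let $g_1=\id$, and let $g_2,\dots,g_m$ be
uniform on $G$, independent of each other and of $X$. Theorem \ref{main} and
proposition \ref{exact} remain true when $G'$ lists the $w=m\cdot\#K$ products
$bg_i$, with $b\in K$ and $i\leq m$.
\end{proposition}

\begin{proof}
Let $S$ list the products $bu_i$, where $u_1,\dots,u_m$ are uniform on $G$,
independent of each other and of $X$. Then $Sa\eqd S$. Given $bu_i=\id$, the
block $Ku_i$ equals $K$ and the other $u_l$ are still independent and uniform.
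Up to order, $S$ is then distributed as $G'$.
\end{proof}

For example, let $X$ be standard normal in $\mathbb{R}^n$, let $G$ be the
group of sign changes, and take $T(x)=\sum_i x_i$, $K=\{\id,-\id\}$ and
$m\geq2$. The statistics are not exchangeable, since $T(X)+T(-X)$ is always
zero while $T(X)+T(g_2X)$ is not. The count applies nonetheless.
\citet{ramdas2023} show by an example that pairing each random permutation
with an antithetic partner can invalidate a test. In proposition \ref{cosets}
the identity receives its partner too. The proposition can also be derived
from their general approach, after putting $S$ in a random order. We include
it to illustrate that our argument does not pass through exchangeability of
the statistics.

\section*{Discussion}

The level and exactness statements in section 3 are due to
\citet{hemerik2018a,hemerik2018b}, and our contribution is the proof. It shows
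that the test with random transformations can be justified by the same kind of
count as the test with the full group. It also explains why the identity
belongs in the sample: $G'$ is what a fully random sample looks like when one
of its draws is known to be the identity.

The group structure is used once, in the relation $Sa\eqd S$. This relation
generally fails when one samples from a set that is not a group, such as the
balanced permutations. Corrected tests and weaker guarantees for such sets are
given by \citet{hemerik2018b}, \citet{ramdas2023} and \citet{barber2026}.

\end{document}
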